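# Minimum Phase White Inputs and the Limits of Model Quality Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inputs that can be used to evaluate impulse response estimates from a finite record. Beheshti's minimum description complexity method makes two demands on the $N\times N$ lower triangular Toeplitz matrix $U_N$ of the input. Its first $m$ columns should be nearly orthogonal with squared length $N$, in which case the input is white to order $m$. Its inverse should also be small. We ask how far one infinite input can meet both demands at all lengths.

Suppose the input is white to order $N/\log^aN$ for all large $N$, even if only up to constant factors. For $a<2$ we prove that its power series takes every complex value infinitely often in the unit disc, and that $\|U_N^{-1}\|$ grows exponentially. For $2\le a\le3$ the inverse is still unbounded. Conversely, for every $a>2$ we construct such an input with no zeros in the disc, and for every $a>3$ one with a bounded inverse. Both critical exponents are therefore exact. The constructed inputs have unit average power; we do not claim that their amplitude is bounded.

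## 1 Introduction

An experiment on an unknown system reveals only what its input excites. When the model order is chosen after the data are seen, the same input has to serve the small models and also account for everything they leave out.

Both roles appear in the quality evaluation method of Beheshti [1]. The noise error of a model with $m$ taps is close to $\sigma_w^2m/N$ when the input is white to order $m$. The unmodeled taps are bounded by inverting the relation between them and the output error, and this step is governed by $K_N=\|U_N^{-1}\|$. An independent identically distributed (IID) $\pm1$ input, as used in [1], is excellent for the first purpose and exponentially bad for the second.

We show that the conflict comes from whiteness itself, and we find where it begins. For inputs with first sample $1$ that are white to order $N/\log^aN$ at all large $N$, the results are as follows. Here $\epsilon>0$ is arbitrary.

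| Range | Every such input has | Some such input has |
|---|---|---|
| $0<a<2$ | $\log K_N\ge cN$ | |
| $2<a<3$ | $\log K_N\ge c\log^{3-a}N$ | $\log K_N\le C\log^{3-a+\epsilon}N$ |
| $a=3$ | $\log K_N\ge c\log\log N$ | $\log K_N\le C\log^{\epsilon}N$ |
| $a>3$ | $K_N\ge1$ | $K_N\le1+\epsilon$ |

The lower bounds cover all inputs, including bounded and binary ones. The constructions are under a power constraint only. At order $\gamma N/\log^2N$ we prove exponential growth for large $\gamma$; whether it can be avoided for small $\gamma$ remains open.

Section 2 gives the definitions and reviews earlier work. Section 3 contains the lower bounds and Section 4 the construction. Section 5 applies them to quality evaluation, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Background: The Input in Quality Evaluation

### 2.1 Notations and Definitions

An input is a real sequence $u_1,u_2,\dots$ with $u_1\ne0$, and $u_n=0$ for $n\le0$. The matrix $U_N$ has entries $u_{n-i+1}$, $1\le n,i\le N$. As in [1], we write $U_N=[A_m(N)\ B_m(N)]$, where $A_m(N)$ has $m$ columns. Vector norms are Euclidean, matrix norms are operator norms, and logarithms are natural.

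**Definition 2.1** The input is *$\lambda$-white to order $M(N)$* if, for all large $N$ and $m=\lfloor M(N)\rfloor$,
$$\lambda^{-1}I\preceq\tfrac1NA_m(N)^TA_m(N)\preceq\lambda I .$$
It is *white to order $M(N)$* if this holds for every $\lambda>1$.

Whiteness to one order implies whiteness to all lower orders. In particular it gives $|u_n|=O(\sqrt n)$, so
$$\mathcal U(z)=\sum_{n\ge1}u_nz^{n-1}$$
converges in the open unit disc. We call the input *minimum phase* if $\mathcal U$ has no zero there. For a function $f$ on the disc we write $f(x,y)=f(e^{ix-y})$, $y>0$. The average over $x$ in an interval $I$ is denoted by $\langle\cdot\rangle_I$.

### 2.2 The Two Roles of the Input

The observed output is $U_Nh+w$, where $w$ is white noise of variance $\sigma_w^2$. The noise term in the mean square error of the least squares estimate of $m$ taps is $\sigma_w^2\operatorname{tr}(C_m)$, where $\operatorname{tr}(C_m)=\operatorname{tr}(A_m^TA_m)^{-1}$. Theorem 4.4 of [1] evaluates it for IID inputs by proving whiteness to a fixed order.

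Let $\Delta$ be the vector of the remaining taps, and let $G_m$ project orthogonally to the columns of $A_m$. The output error yields an upper confidence bound $Ug_m$ for $g_m=\frac1N\Delta^TB_m^TG_mB_m\Delta$. The error bound in [1, (4.49) and Theorem 4.3.2] then uses the largest $\|\Delta\|^2$ compatible with $g_m\le Ug_m$. This maximum equals
$$\kappa_m(N)\,N\,Ug_m,\qquad \kappa_m(N)=\|(B_m^TG_mB_m)^{-1}\|.$$
The factor $N$ is unavoidable, since the last tap is excited by $u_1$ alone. The factor $\kappa_m(N)$ depends on the design.

By the Schur complement formula, $(B_m^TG_mB_m)^{-1}$ is the Gram matrix of the last $N-m$ rows of $U_N^{-1}$. These rows contain $U_{N-m}^{-1}$ as a block, so
$$K_{N-m}^2\le\kappa_m(N)\le K_N^2 .\tag{2.1}$$
The full inverse thus enters the bound even for small models. It is tied to $\mathcal U$ by a standard estimate.

**Lemma 1** *Let $|u_n|=O(\sqrt n)$.*

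*(i) If $\mathcal U$ has no zero in $|z|\le r<1$, then $K_N\le r^{-N}\max_{|z|=r}|1/\mathcal U(z)|$.*

*(ii) For $|z|\le e^{-1/\sqrt N}$ we have $1/K_N\le|\mathcal U(z)|+CN^2|z|^N$, with $C$ depending only on the input.*

**Proof** In Appendix A.1. ◊

### 2.3 Existing Results

*Random inputs.* Random Toeplitz designs with $m$ columns become well conditioned after about $m\log m$ samples [4]. On the other hand, a power series with random signs almost surely takes every complex value in the disc; see Offord [9] and Nazarov, Nishry and Sodin [8]. By Lemma 1, its $K_N$ is exponential.

*Deterministic inputs.* Design methods such as [10] match a prescribed autocovariance and do not control the zeros. Benatar, Borichev and Sodin [2] derive the distribution of zeros of entire functions from pair correlations of the coefficients. Theirs is the closest result we know that obtains zeros from second order information alone.

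*Zero-free functions.* Borichev and Hedenmalm [3] construct invertible functions of extremal growth in Bergman spaces from peaked harmonic building blocks. We borrow that idea in Section 4. The counting argument in Section 3 is in the spirit of the uniqueness theorem of Lyubarskii and Seip [7].

### 2.4 Discussion

Two simple benchmarks are available. If $u_1=1$, then $\det U_N=1$, while $\lambda$-whiteness to order $M$ gives $M$ singular values of at least $\sqrt{N/\lambda}$. Hence $\log K_N\ge\frac M{2N}\log(N/\lambda)$. This bound tends to zero when $M=N/\log^aN$ and $a>1$.

In the other direction, $\prod_n(1-z^n)^2$ has no zeros in the disc. Equidistribution of horocycle segments [11], together with Lemma 5 below, shows that a multiple of it is white to order $N^{1/2-\epsilon}$. Its inverse grows like $e^{c\sqrt N}$. We know of no earlier result that locates either threshold.

## 3 Lower Bounds for White Inputs

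### 3.1 Local Energy

Whiteness forces every short frequency interval to carry its share of the energy.

**Lemma 2** *Let the input be $\lambda$-white to order $\gamma N/\log^aN$, where $a,\gamma>0$. There are $c_0\in(0,1)$ and $C_0$, depending only on $\lambda$, such that $f=\mathcal U$ satisfies*
$$\langle|f(\cdot,y)|^2\rangle_I\ge\frac{c_0}y,\qquad\langle|f(\cdot,y/2)|^2\rangle_I\le\frac1{c_0y}\tag{3.1}$$
*for all small $y$ and all intervals with $|I|\ge C_0\gamma^{-1}y\log^a(1/y)$.*

**Proof** In Appendix A.2. ◊

In the next two lemmas, $f$ is any holomorphic function on the disc that satisfies (3.1) for these $y$ and $I$. The constants $C_1$ and $c_2>0$ depend only on $c_0$ and $C_0$.

A function without zeros cannot fall off quickly around the points that carry its energy.

**Lemma 3** *Let $y$ and $I$ be as in Lemma 2, and let $f$ have no zero in $|z|\le e^{-y/2}$. There is a point $x_0\in I$ such that*
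$$\log|f(x,h)|^2\ge\log\frac1y-C_1\frac hy\qquad\text{whenever } h\ge y,\ |x-x_0|\le h .$$

**Proof** In Appendix B.1. ◊

### 3.2 Growth of the Inverse

The mean of $\log|f|$ on circles is constant, so these peaks must be balanced by valleys. Define the depth of the deepest valley by
$$d(k)=\max_x\log|f(x,e^{-k})|^{-2},\qquad T(k)=d(k)+k .$$
As long as $f$ has no zeros, $d$ is nondecreasing and $d(k)\ge-\log|f(0)|^2$. Thus $T(k)\ge k/2$ for large $k$. New peaks must also arise inside the deepest valley, and this makes it deeper still.

**Lemma 4** *Let $2\le a\le3$, $f(0)\neq0$ and $k'=k+5\log k$. For all large $k$, if $f$ has no zero in $|z|\le\exp(-e^{-k'})$, then $d(k)\le2C_0C_1k^a/\gamma$ and*
$$d(k')-d(k)\ge c_2\,T(k)\min\Big\{1,\ \frac{\gamma\,T(k)\log k}{k^a}\Big\}.\tag{3.2}$$

**Proof** In Appendix B.2. ◊

**Theorem 3.2** *For each $\lambda>1$ there is $\gamma_0(\lambda)$ with the following property. Let the input be $\lambda$-white to order $\gamma N/\log^aN$, where $a,\gamma>0$.*

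*(a) If $a<2$, or if $a=2$ and $\gamma\ge\gamma_0(\lambda)$, then $\mathcal U$ takes every complex value infinitely often in the unit disc. Moreover, $K_N\ge e^{cN}$ for all large $N$.*

*(b) If $2\le a<3$, then $\log K_N\ge c\log^{3-a}N$ for all large $N$. If $a=3$, then $\log K_N\ge c\log\log N$ for all large $N$.*

*The constant $c>0$ may depend on the input and on $a,\gamma,\lambda$.*

**Proof** Take $k_1$ large and put $k_{j+1}=k_j+5\log k_j$.

(a) By lowering the order we may assume $a=2$ and $\gamma\ge\gamma_0$. Suppose that $\mathcal U-\omega$ has finitely many zeros for some $\omega\in\mathbb C$. Divide it by the finite Blaschke product with these zeros, and call the quotient $f$. The modulus of that product tends to $1$ uniformly at the boundary, and $\omega$ is negligible against $y^{-1/2}$. Hence $f$ has no zeros and satisfies (3.1) with $c_0/4$ in place of $c_0$.

The corresponding $c_2$ depends only on $\lambda$. Set $\gamma_0=40/c_2$. Since $T(k)\ge k/2$, inequality (3.2) gives
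$$\frac{T(k_{j+1})}{T(k_j)}\ge1+\frac{20\log k_j}{k_j}\ge\Big(\frac{k_{j+1}}{k_j}\Big)^3 .$$
So $T(k_j)$ grows at least like $k_j^3$. This contradicts the bound $d(k)=O(k^2)$ of Lemma 4.

In particular $\mathcal U$ has a zero in the disc. Lemma 1(ii) at this zero gives $K_N\ge e^{cN}$.

(b) We may assume $K_N\le N$, since otherwise the claim holds at this $N$. Lemma 1(ii) then gives $|\mathcal U|\ge1/(2K_N)$ on $|z|\le e^{-1/\sqrt N}$. For $f=\mathcal U$ we therefore have $d(k)\le2\log(2K_N)$ when $k\le\frac12\log N$. As long as $k_{j+1}\le\frac12\log N$, inequality (3.2) and $T(k)\ge k/2$ yield
$$d(k_{j+1})-d(k_j)\ge\frac{c_2\gamma}{20}\,k_j^{2-a}(k_{j+1}-k_j).$$
Summing over these $j$, we obtain
$$2\log(2K_N)\ge\frac{c_2\gamma}{20}\int_{k_1}^{\frac14\log N}k^{2-a}\,dk-\log u_1^2 .$$
This proves both claims. ◊

## 4 New Input Design Method

### 4.1 From Local Energy to Whiteness

Lemma 2 has a converse, so it is enough to design the modulus of $\mathcal U$.

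**Lemma 5** *Let $\mathcal U$ converge in the disc. Suppose that $2y\langle|\mathcal U(\cdot,y)|^2\rangle_I\to1$ as $y\to0$, uniformly over intervals with $|I|\ge\Lambda(y)$, where $\Lambda(y)\ge y$. If $M(N)\ge1$ and $M(N)\Lambda(s/N)\to0$ for every $s>0$, then the input is white to order $M(N)$.*

**Proof** In Appendix A.3. ◊

### 4.2 The Input

Fix $0<\sigma<1/10$ and $b>2+6\sigma$. The input is built in stages $j=1,2,\dots$. Starting from a large $k_1$, we now put
$$k_{j+1}=k_j+k_j^{-\sigma},\qquad N_j=e^{k_j},\qquad\ell_j=\frac{\pi}{\lceil\pi N_j/k_j^b\rceil}\sim\frac{k_j^b}{N_j}.$$
The *cells* of stage $j$ are the intervals $[q\ell_j,(q+1)\ell_j]$, $q\in\mathbb Z$. Each cell receives a *center* $\theta$ in its middle half and a *height* $H\in[\log k_j,k_j]$. These choices are $2\pi$-periodic and symmetric about $0$. For $\zeta=x+iy$, $y\ge0$, define
$$S_j(\zeta)=\sum_{\text{cells}}\Big(\frac{\mu}{\eta-i(\zeta-\theta)}-\frac{\mu}{\ell_j-i(\zeta-\theta)}\Big),\qquad\eta=\frac H{N_j},\quad\mu=\frac{H^2}{N_j}.$$
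The input is given, for $y>0$, by
$$\mathcal U(e^{i\zeta})=\exp\sum_{j\ge1}S_j(\zeta).\tag{4.1}$$

The first fraction produces a resonance with gain $e^H$ and group delay $N_j$, that is, a narrow band burst near time $N_j$. The second spreads the compensating loss over the cell. Each height is tuned to the gain already present at its center.

**Lemma 6** *For all large $k_1$, the centers and heights can be chosen so that (4.1) defines a real input with $u_1=1$ and the following properties.*

*(i) With $C$ independent of $k_1$,*
$$\log|\mathcal U(x,y)|\ge-C\sum_j\frac{k_j^2}{k_j^b+N_jy}.$$

*(ii) As $y\to0$, $2y\langle|\mathcal U(\cdot,y)|^2\rangle_I\to1$ uniformly over $|I|\ge y\log^{b+\sigma}(1/y)$.*

**Proof** In Appendix C. ◊

**Theorem 4.2** *Let $a>2$ and $\epsilon>0$. There is a real minimum phase input with $u_1=1$ that is white to order $N/\log^aN$ and satisfies, for all $N\ge2$,*
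$$\log K_N\le C\log^{3-a+\epsilon}N\quad\text{if }a\le3,\qquad\qquad K_N\le1+\epsilon\quad\text{if }a>3 .$$

**Proof** Choose $0<\sigma<1/10$ with $8\sigma<a-2$ and $3\sigma\le\epsilon$. If $a>3$, also require $3\sigma<a-3$. Put $b=a-2\sigma$ and take the input of Lemma 6. It is minimum phase by (4.1). Since $b+\sigma<a$, Lemma 5 gives the whiteness.

Let $a\le3$ and $y=1/N$. The terms of Lemma 6(i) with $k_j>2\log N$ have a bounded sum. There are $O(k^\sigma)$ stages with $k_j\in[k,k+1]$, so the other terms total at most
$$\sum_{k_j\le2\log N}k_j^{2-b}\le C\log^{3-a+3\sigma}N .$$
Now apply Lemma 1(i) with $r=e^{-1/N}$.

If $a>3$, the whole sum is at most $Ck_1^{3-a+3\sigma}$ for every $y$. For large $k_1$ this gives $|1/\mathcal U|\le1+\epsilon$ on the disc. Let $r\to1$ in Lemma 1(i). ◊

## 5 Consequences for Quality Evaluation

**Corollary 1** *Consider inputs with $u_1=1$ that are white to order $N/\log^aN$, $a>0$. Each has $\operatorname{tr}(C_m)=(1+o(1))m/N$, uniformly for $m\le N/\log^aN$.*

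*(i) If $a\le3$, then $\min_{m\le N/2}\kappa_m(N)\to\infty$ for every such input. The growth is at least exponential if $a<2$.*

*(ii) If $a>3$ and $\epsilon>0$, some such input has $1\le\kappa_m(N)\le(1+\epsilon)^2$ for all $m<N$, and $\operatorname{tr}(C_m)\le(1+\epsilon)^2m$ for all $m\le N$.*

**Proof** The first statement follows from Definition 2.1. For the rest, combine (2.1) with Theorems 3.2 and 4.2, and note that every singular value of $A_m$ is at least $1/K_N$. ◊

The noise formula of [1, Theorem 4.4] can thus be extended to all orders up to $N/\log^{3+\epsilon}N$ while $\kappa_m(N)$ stays arbitrarily close to its least possible value. Whiteness to order $N/\log^3N$ already makes a bounded $\kappa_m(N)$ impossible.

## 6 Conclusion and Future Work

A single input can be white to order $N/\log^aN$ and have a bounded inverse exactly when $a>3$. It can be minimum phase when $a>2$, and it cannot when $a<2$. The latter result also gives a deterministic, second order condition under which a power series takes every value infinitely often. The exponent $2$ in that condition cannot be increased.

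Three questions remain. The first is whether a minimum phase input exists at order $\gamma N/\log^2N$ for small $\gamma$. The second is whether $\epsilon$ can be removed from the exponent in Theorem 4.2 when $2<a<3$. The third is whether the same thresholds are attained under an amplitude constraint.

## Appendix A: Matrices and Power Series

### A.1 Proof of Lemma 1

(i) Identify a vector $q\in\mathbb C^N$ with the polynomial $Q$ that has these coefficients. Then $U_N^{-1}q$ lists the first $N$ coefficients of $Q/\mathcal U$. By Parseval's theorem on $|z|=r$, its norm is at most $r^{-N}\max_{|z|=r}|1/\mathcal U|\,\|q\|$.

(ii) Let $e=(1,z,\dots,z^{N-1})^T$. Then
$$(U_N^Te)_i=\mathcal U(z)e_i-\sum_{n>N}u_{n-i+1}z^{n-1}.$$
In the stated range the last sum is $O(N|z|^N)$, uniformly in $i$. The claim follows from $\|e\|\ge1$ and $\|U_N^Te\|\ge\|e\|/K_N$. ◊

### A.2 Proof of Lemma 2

Constants here depend only on $\lambda$. Let $N=\lceil1/y\rceil$ and $M=\lfloor\gamma N/\log^aN\rfloor$. Let $P$ be a complex polynomial of degree less than $M$ with coefficient norm $1$, and write $\mathcal UP=\sum_{i\ge0}q_iz^i$. Whiteness at all lengths $n\ge N$ gives
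$$\sum_{i<N}|q_i|^2\ge N/\lambda,\qquad\sum_{i<n}|q_i|^2\le\lambda\max(n,N)\quad\text{for all }n .$$
By partial summation, $c/y\le\sum_i|q_i|^2e^{-2iy'}\le C/y$ for $y'\in\{y,y/2\}$, where $i$ is the summation index.

Now take $P$ proportional to $\sum_{n<M}(ze^{y'-\sqrt{-1}\,x_0})^n$. Since $My\le2$, Parseval's theorem gives, for every $x_0$,
$$\frac cy\le\int_{-\pi}^{\pi}|\mathcal U(x_0+t,y')|^2\,\Psi(t)\,dt\le\frac Cy ,$$
where $\Psi(t)=\sin^2(Mt/2)/(M\sin^2(t/2))$ is the Fejér kernel.

We have $\Psi\ge cM$ on $|t|\le1/M$. So the integral of $|\mathcal U(\cdot,y')|^2$ over any interval of length $1/M$ is at most $C/(My)$. Since $\Psi(t)\le\pi^2/(Mt^2)$, the region $|t|>R/M$ contributes at most $C/(Ry)$ to the display. Take $R$ to be a large constant and use $\Psi\le M$. It follows that the integral of $|\mathcal U(\cdot,y')|^2$ over any interval of length $2R/M$ is at least $c/(My)$.

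Longer intervals are handled by subdivision. Since $1/M\le2\gamma^{-1}y\log^a(1/y)$ for small $y$, the lemma follows. ◊

### A.3 Proof of Lemma 5

Let $P_N$ be any polynomials of degree less than $M=\lfloor M(N)\rfloor$ with coefficient norm $1$, and write $\mathcal UP_N=\sum_{n\ge0} q_nz^n$. Fix $s>0$, and put $y=s/N$ and $\rho(x)=|P_N(x,y)|^2$. The mean of $\rho$ tends to $1$, because $My\to0$. By the Cauchy–Schwarz inequality and Parseval's theorem, $\int|\rho'|\le2M\int\rho$.

Cut $[0,2\pi]$ into intervals with lengths between $\Lambda(y)$ and $2\Lambda(y)$. Replacing $\rho$ on each by its maximum, or by its minimum, changes $\int\rho$ by at most $2\Lambda(y)\int|\rho'|=o(1)$. The hypothesis therefore gives
$$\frac1N\sum_n|q_n|^2e^{-2sn/N}=\frac1{2\pi N}\int_0^{2\pi}|\mathcal U(x,y)|^2\rho(x)\,dx\longrightarrow\frac1{2s}.$$

We use the continuity theorem for Laplace transforms [5, XIII.1]: if the transforms of positive measures on $[0,\infty)$ converge at every positive argument to that of Lebesgue measure, then their distribution functions converge. Apply it to the measures with mass $|q_n|^2/N$ at $n/N$. It gives $\frac1N\sum_{n<N}|q_n|^2\to1$. Taking for $P_N$ the extreme eigenvectors of $A_M^TA_M$ proves the lemma. ◊

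## Appendix B: Peaks and Valleys

### B.1 Proof of Lemma 3

For $h\ge y$, let $\omega_{x,h}$ be the Poisson measure of the point $(x,h)$ on the line at height $y/2$. Its density is $v/(\pi(v^2+(t-x)^2))$, where $v=h-y/2$. Put
$$Q(x)=\int|f(t,y/2)|^2\,d\omega_{x,y}(t).$$
This is an average of translates, so $\langle Q\rangle_I\le1/(c_0y)$. By (3.1), some $x_0\in I$ satisfies
$$|f(x_0,y)|^2\ge c_1\big(Q(x_0)+1/y\big),\qquad c_1=c_0^2/2 .$$

The function $\phi=\log|f/f(x_0,y)|^2$ is bounded and harmonic above the line. Its integral against $\omega_{x_0,y}$ is zero. Hence
$$\int\phi^-\,d\omega_{x_0,y}=\int\phi^+\,d\omega_{x_0,y}\le\int e^{\phi}\,d\omega_{x_0,y}\le1/c_1 .$$
For $h\ge y$ and $|x-x_0|\le h$, comparison of the densities gives $\omega_{x,h}\le18(h/y)\,\omega_{x_0,y}$. So $\phi(x,h)\ge-18h/(c_1y)$. Adding $\log|f(x_0,y)|^2\ge\log(c_1/y)$ completes the proof. ◊

### B.2 Proof of Lemma 4

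Put
$$Y=e^{-k},\quad y'=e^{-k'}=Yk^{-5},\quad L=2C_0k^a/\gamma,\quad n=\lceil\log k\rceil,\quad y_i=5^{-i}Y/L\quad(0\le i\le n).$$
Since $a+\log5<5$, we have $y'\le y_n/2$ for large $k$. Lemma 3 then applies at each $y_i$, to every interval of length $Ly_i$. Taking $i=0$ and $h=Y$ gives $d(k)\le C_1L$, which is the first claim.

**The peaks.** Let $x^*$ attain the maximum in $d(k)$. Write $T=T(k)$ and $D=d(k')-d(k)$. The function $V=d(k')+\log|f|^2$ is nonnegative, bounded and harmonic above height $y'$, and $V(x^*,Y)=D$. Set
$$\beta=\min\Big\{\frac T{2C_1L},\ \frac1{16n}\Big\},\qquad h_i=\beta\,5^{-i}Y .$$
For large $k$ we have $\beta L\ge1$, so $h_i\ge y_i$.

For $1\le i\le n$, cut $[x^*-Y,x^*+Y]$ into $2\cdot5^i$ equal intervals, and apply Lemma 3 at $y_i$ in every second one. This produces $5^i$ points $x$, at mutual distance at least $5^{-i}Y$, with
$$V(x,h_i)\ge d(k)+k-C_1\beta L\ge T/2 .\tag{B.1}$$

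**Their shadows.** Call $[x-h_i,x+h_i]$ a *shadow of level $i$*. Shadows of one level are disjoint. A shadow of level $l<i$ meets at most $1+4\beta5^{i-l}$ shadows of level $i$. So the number of level $i$ shadows that meet an earlier one is at most
$$\sum_{1\le l<i}\big(5^l+4\beta5^i\big)\le5^i/2 .$$
Each level therefore adds length at least $\beta Y$, and the union of all shadows has length at least $n\beta Y$.

**Their cost.** Write the values of $V$ on the line at height $y'$ as $V_1+V_2$, where $V_1$ is the restriction to $|x-x^*|\le2Y$. Comparison with the Poisson kernel at $(x^*,Y)$ gives $\int V_1\le CYD$. It also shows that $V_2$ contributes at most $CD$ at each point in (B.1). Here $C$ is absolute.

If $CD\ge T/4$, then (3.2) holds. Otherwise the Poisson integral of $V_1$ is at least $T/4$ at each of these points. Since $h_i-y'\ge h_i/2$, its nontangential maximal function, for cones of a fixed aperture, is at least $T/4$ on every shadow.

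The set where that maximal function is at least $t$ has length at most $C\int V_1/t$ [6, Chapter I, Section 4]. Hence $n\beta Y\le CYD/T$. This gives $D\ge cTn\beta$, which implies (3.2). ◊

## Appendix C: Proof of Lemma 6

Constants depend only on $b$ and $\sigma$. The symbol $o(1)$ refers to $k\to\infty$, uniformly in $k_1$ and in all choices. An interval $[k,k+1]$ contains $O(k^\sigma)$ of the $k_j$, and $\ell_j$ is nonincreasing. The energy assigned to one cell is
$$E_j=(N_{j+1}-N_j)\ell_j\sim k_j^{b-\sigma}.$$

### C.1 Size of One Stage

Given $\zeta$, let $\theta$ be the nearest center of stage $j$, with parameters $\mu,\eta$, and put $\xi=\zeta-\theta$. The term of $S_j$ with another center $\theta'$ has modulus at most $k_j^2\ell_j/(N_j|\zeta-\theta'|^2)$. Its derivative has modulus at most $2k_j^2/(N_j|\zeta-\theta'|^2)$. The centers are at least $\ell_j/2$ apart, so summation gives
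$$S_j(\zeta)=\frac\mu{\eta-i\xi}+O\Big(\frac{k_j^2}{k_j^b+N_jy}\Big),\tag{C.1}$$
$$|S_j'(\zeta)|\le C\min\{N_j,\ k_j/|\xi|\}+C/\ell_j .\tag{C.2}$$

In particular $|S_j|\le Ck_j^2/(N_jy)$. So the series in (4.1) converges locally uniformly for $y>0$, and tends to zero as $y\to\infty$. By periodicity and symmetry, (4.1) defines a real input with $u_1=1$. The main term in (C.1) has nonnegative real part, which proves (i).

Call the half disc $|\xi|\le k_j^{2\sigma}\mu$ the *zone* of the center. Its radius is $o(\ell_jk_j^{-2\sigma})$, so it lies over its own cell. Let $F_j=\exp(S_1+\dots+S_j)$ and $F_0=1$. We write
$$|F_j|^2=e^{\beta_j}|F_{j-1}|^2+p_j .$$
Outside the zones we take $\beta_j=2\operatorname{Re}S_j$ and $p_j=0$. Inside a zone we take
$$\beta_j=2\operatorname{Re}\Big(S_j-\frac\mu{\eta-i\xi}\Big),\qquad p_j=e^{\beta_j}|F_{j-1}|^2\Big(e^{2\operatorname{Re}\frac\mu{\eta-i\xi}}-1\Big)\ge0 .$$
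In both cases (C.1) gives
$$|\beta_j|\le C\min\{k_j^{-2\sigma},\ k_j^2/(N_jy)\}.\tag{C.3}$$

We will choose the centers and heights inductively so that, for every cell and uniformly in $y\ge0$,
$$p_j\le E_jN_j,\qquad\int_{\text{cell}}p_j(x+iy)\,dx=E_j\Big(e^{-2N_jy}+\frac{o(1)}{(1+N_jy)^2}\Big).\tag{C.4}$$

### C.2 Accumulation of Stages

Put $p_0=1$ and $k_0=0$. Then
$$|F_j|^2=\sum_{l=0}^jp_l\exp\Big(\sum_{l<r\le j}\beta_r\Big).\tag{C.5}$$
We use this identity in two situations:

- for $F_{j-1}$ at $y=0$, with $k=k_j$;
- for the infinite product at $y=e^{-k}$, where only finitely many $p_l$ are nonzero.

Assume (C.4) for the stages involved. Call stage $l$ *old* if $k_l\le k-(2b+2)\log k$. We claim that, in both situations,

> (C.6) The weight in (C.5) of every stage that is not old is $1+o(1)$. The old stages contribute $o(e^k)$ in total at every point.

By (C.3), the stages with $k-(2b+2)\log k<k_r\le k+4\log k$ have $\sum|\beta_r|=O(k^{-\sigma}\log k)$. Later stages occur only in the second situation, and have $\sum|\beta_r|=O(k^{\sigma-2})$. This proves the first statement.

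For large $k_1$, (C.3) also gives $|\beta_r|\le(k_r-k_{r-1})/2$. So an old stage has weight at most $Ce^{(k-k_l)/2}$. By (C.4), the old stages contribute at most
$$C\sum_{\text{old}}k^{b-\sigma}e^{(k+k_l)/2}\le Ce^k/k .$$
This proves the second statement.

### C.3 Choice of Centers and Heights

Suppose that the stages before $j$ satisfy (C.4). We drop the index $j$ from $k,N,\ell,E$. We treat the cells in $[0,\pi]$ and copy the choices by symmetry and periodicity.

There are $O(k^\sigma\log k)$ earlier stages that are not old. Each has only $O(1)$ cells within distance $\ell$ of the present cell. By (C.4) and (C.6),
$$\int_{\text{cell}}|F_{j-1}(x)|^2\,dx\le CN\ell\log k .$$
Markov's inequality shows that $|F_{j-1}|^2\le Nk^\sigma$ outside a fraction $o(1)$ of the cell. The points within $2\ell k^{-2\sigma}$ of a center of one of these stages also form a fraction $o(1)$. Choose $\theta$ in the middle half of the cell, outside both exceptional sets.

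On the half disc $|\zeta-\theta|\le\ell k^{-2\sigma}$, inequality (C.2) gives
$$\Big|\sum_{l<j}S_l'(\zeta)\Big|\le Ck^\sigma\log k\cdot\frac{k^{1+2\sigma}}\ell+C\sum_{\text{old},\ l\ge1}N_l\le\frac{k^{1+4\sigma}}\ell .\tag{C.7}$$
By (C.1) and $b>2+\sigma$, for large $k_1$ we also have
$$\log|F_{j-1}(\theta)|\ge-C\sum_{l<j}k_l^{2-b}\ge-k/4 .$$

Define $H$ by
$$|F_{j-1}(\theta)|^2\,e^{2H}\sqrt{\pi H/2}=EN .\tag{C.8}$$
The ratio $EN/|F_{j-1}(\theta)|^2$ lies between $k^{b-2\sigma}/2$ and $k^be^{3k/2}$. Hence $\log k\le H\le k$, as required.

### C.4 Energy of One Burst

We now verify (C.4) for stage $j$. By (C.7) and $b>2+6\sigma$, the quantity $\log|F_{j-1}(\zeta)/F_{j-1}(\theta)|$ is $o(1)$ for $|\xi|\le4\eta$, and $o(H)$ on the whole zone.

**Outer part, $|\xi|>4\eta$.** Here $\operatorname{Re}\frac\mu{\eta-i\xi}\le H/4$, so
$$p_j\le|F_{j-1}(\theta)|^2e^H\le ENe^{-H}.$$
The zone has radius $k^{2\sigma}H^2/N$. The integral of this part over $x$, multiplied by $(1+Ny)^2$, is therefore at most $CEk^{6\sigma}H^6e^{-H}$. This is $o(E)$, because $H\ge\log k$ and $6\sigma<1$.

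**Inner part, $|\xi|\le4\eta$.** Put $s=Ny$ and $v=N(x-\theta)/\sqrt H$. Direct calculation gives $\operatorname{Re}\frac\mu{\eta-i\xi}=H-\Phi$, where
$$\Phi=\frac{s(1+s/H)+v^2}{(1+s/H)^2+v^2/H}\ge\frac{s+v^2}{25}.$$
By (C.8),
$$p_j=(1+o(1))\frac{EN}{\sqrt{\pi H/2}}\big(e^{-2\Phi}-e^{-2H}\big)\le EN .$$
The integral of this part is thus
$$(1+o(1))\,E\sqrt{2/\pi}\int\big(e^{-2\Phi}-e^{-2H}\big)\,dv ,$$
taken over the $v$ with $|\xi|\le4\eta$.

As $H\to\infty$, $\Phi\to s+v^2$ locally uniformly. By dominated convergence, the expression is $E(e^{-2s}+o(1))$, uniformly for bounded $s$. For every $s$ it is at most $CEe^{-2s/25}$. Together with the outer part, this proves (C.4) and completes the induction.

### C.5 Local Averages

Let $y=e^{-k}$ and $|I|\ge yk^{b+\sigma}$. The interval $I$ contains $|I|/\ell_j+O(1)$ whole cells of stage $j$ and meets at most two others. By (C.4),
$$\langle p_j\rangle_I=(N_{j+1}-N_j)\Big(e^{-2N_jy}+\frac{o(1)}{(1+N_jy)^2}\Big)+O\Big(\frac{E_j}{|I|(1+N_jy)^2}\Big).$$

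Sum over the stages that are not old. The first terms form a Riemann sum that starts at $N_j=o(1/y)$ and has $N_{j+1}/N_j\to1$. Their total is
$$\int_0^\infty e^{-2ty}\,dt+o(1/y)=\frac{1+o(1)}{2y}.$$
The last terms total $O(k^b\log k/|I|)=o(1/y)$. By (C.5) and (C.6), $\langle|\mathcal U(\cdot,y)|^2\rangle_I=(1+o(1))/(2y)$. This proves (ii). ◊
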